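\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\newcommand{\RR}{\mathbb{R}}\newcommand{\NN}{\mathbb{N}}\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Xx}{\mathcal{X}}\newcommand{\Zz}{\mathcal{Z}}\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Gg}{\mathcal{G}}\newcommand{\Ii}{\mathcal{I}}\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Ent}{\mathsf{H}}\newcommand{\Inf}{\mathsf{I}}\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\cond}{cond}
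\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Leb}{Leb}\DeclareMathOperator{\SL}{SL}
\newcommand{\paragraphi}[1]{\medskip\noindent\emph{#1.}}

\title{When Does the Filter Have a Density? An Almost-Everywhere Threshold for Nonparametric Hidden Markov Models with Any Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell's question of whether the stationary filter of a hidden Markov model with discrete observations has a density is studied for an arbitrary number $J$ of states. The transition matrix is any positive invertible stochastic matrix. The emissions are positive probability mass functions on $\NN$ subject to a mild moment condition. For almost every such choice of emissions, we prove that the filter has a density on the $(J-1)$--dimensional simplex if and only if the entropy rate $h$ of the data exceeds the rate $\chi$ at which the filter recursion contracts volume. Otherwise its law is singular, and a single value of the filter almost surely determines the whole infinite past of the data. The same dichotomy holds for two neighbouring vectors of smoothing probabilities. For finite alphabets with at least $J$ letters, the results are proved when the cross-ratios of the transition matrix are below $9$. A key step is a criterion for absolute continuity in differentiable families of random vectors, derived from the converse of Rademacher's theorem, which needs no conformality.

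\medskip\noindent\textbf{Keywords:} hidden Markov models, Blackwell measure, smoothing probabilities, count data, absolute continuity, entropy
\end{abstract}

\section{Introduction}

\subsection{Aim of the Paper}
Decisions about the states $\theta_n$ of a hidden Markov model (HMM) are based on their posterior probabilities given the data $X_n$. In multiple testing, for instance, one thresholds the smoothing probabilities, or $\ell$--values, and the optimality theorems of Sun and Cai \cite{SC09} and of Abraham, Castillo and Gassiat \cite{ACG} assume that the limiting law of these probabilities is regular. The latter authors also estimate nonparametric models with $J$ states and countably many possible observations. They point out in their Section~4.4 that for discrete data the existence of a density is a hard question, largely open already for the stationary filter
\[
\Phi=\big(P(\theta_0=a\mid X_0,X_{-1},\dots)\big)_{a\le J}.
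\]
The question goes back to Blackwell \cite{B57}, and it is the subject of this paper: \emph{when do discrete observations produce posterior probabilities that have a density?}

There is a natural guess. Typical data of length $n$ take about $e^{nh}$ values, where $h$ is the entropy rate, and each value confines the filter to a region of volume about $e^{-n\chi}$. A density therefore requires $h\ge\chi$. The difficulty is the converse, since the regions overlap and might pile up on a null set. For $J\ge3$ they are also very eccentric, with orientations that depend irregularly on the data and on the parameters. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} confirms the guess in the nonparametric model for counts. It holds for every $J$, every positive invertible transition matrix, and almost every family of positive emission laws satisfying a moment condition. The filter has a density exactly when $h>\chi$. When $h\le\chi$ it is a lossless encoding of all past observations. Theorem~\ref{thm:finite} gives the same conclusion for finite alphabets under a mixing condition, and Theorem~\ref{thm:lvalues} transfers both results to pairs of neighbouring $\ell$--values.
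\item Theorem~\ref{thm:geometric}, which is not specific to HMMs, concerns a random vector depending differentiably on a parameter. For almost every parameter at which its law is singular, the vector determines its own derivative in at least one direction. To obtain a density it is then enough to know that outcomes giving the same value separate, in all directions, when the parameter moves. The shapes of the regions above never have to be followed.
\end{itemize}

\subsection{Context}

\paragraphi{The Blackwell measure} The law of $\Phi$ was introduced in \cite{B57} to express the entropy rate. For the binary symmetric model, B\'ar\'any, Pollicott and Simon \cite{BPS} found a region of singularity. B\'ar\'any and Kolossv\'ary \cite{BK} found a region in which a transversality condition holds. Absolute continuity for almost every parameter of that region with $h>\chi$ was established by B\'ar\'any, Simon, Solomyak and \'Spiewak \cite{BSSS}, who overcame the difficulty that the law of the data moves with the parameter. This is the closest earlier result on the filter, and it is one-dimensional. More recently, the sharp entropy threshold was obtained in \cite{Bary} for finitely supported, exponentially separated, Zariski dense random walks on $\mathrm{PSL}_2(\RR)$, and parametrised holomorphic systems were studied in \cite{Holo}. In all of these works the maps are conformal.

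\paragraphi{Non-conformal systems} For \emph{affine} contractions of norm less than $1/2$ and almost every choice of translations, Jordan, Pollicott and Simon \cite{JPS} proved absolute continuity above the entropy threshold, building on Falconer \cite{F88} and Solomyak \cite{S98}. Their argument uses that the derivatives do not depend on the translations. For nonlinear maps, dimension results are available under a triangular structure \cite{FS} or in the plane \cite{LPTX}. Finitely supported random matrix products with absolutely continuous stationary measures have been constructed using spectral gaps \cite{Bo12,BQ18}. We know of no earlier result that locates the threshold for a density of the filter when $J\ge3$.

\paragraphi{Sources of the method} The geometric input is due to Alberti and Marchese \cite{AM} and to De Philippis and Rindler \cite{DR}. It was used to prove absolute continuity of image measures, in a different setting, in \cite{DMR}. Links between singularity and almost sure injectivity of typical projections appear in \cite{BGS,Tasso}. Independent perturbations at every step are known to replace transversality assumptions \cite{PSS,JPS}; here the emission probabilities of rare letters take over that role. The entropy inequality of Lemma~\ref{lem:entropy} is a version of Ledrappier's bound on Furstenberg entropy \cite{L84}. The quantity it controls was named the ambiguity rate by Jurgens and Crutchfield \cite{JC}.

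\subsection{Setting}
Let $J\ge2$, and let $(\theta_n)_{n\in\ZZ}$ be a stationary Markov chain on $\{1,\dots,J\}$ with transition matrix $Q$ and invariant law $\pi$. Given $\theta$, the observations are independent with
\[
X_n\mid\theta\sim f_{\theta_n},\qquad n\in\ZZ .
\]
Here $f_1,\dots,f_J$ are strictly positive probability mass functions on an alphabet $\Xx$, which is either $\NN=\{1,2,\dots\}$ or $\{1,\dots,m\}$. We call $f=(f_a(x))_{a,x}$ the \emph{emission array}, and write $f(x)=(f_a(x))_{a\le J}$ and $f_\pi=\sum_a\pi_af_a$. The filter $\Phi$ and the vectors of $\ell$--values
\[
\ell_i=\big(P(\theta_i=a\mid (X_n)_{n\in\ZZ})\big)_{a\le J}
\]
take values in the probability simplex $\Delta\subset\RR^J$. Densities and singularity on $\Delta$ refer to $(J-1)$--dimensional Lebesgue measure.

Write $\Ent$ for Shannon entropy, $\Inf$ for mutual information and $X_1^n=(X_1,\dots,X_n)$. Set
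\begin{equation}\label{eq:hchi}
h=\lim_{n\to\infty}\frac{\Ent(X_1^n)}{n},\qquad
\chi=-\log|\det Q|-\sum_{a=1}^JE\log f_a(X_0)-Jh .
\end{equation}
We show in \eqref{eq:chi} that $\chi$ is the mean rate at which the filter recursion contracts volume.

\subsection{Outline of the Paper}
Section~\ref{sec:results} states the results on HMMs, and Section~\ref{sec:geometric} the general criterion behind them. Their scope is discussed in Section~\ref{sec:discussion}. The main proofs are in Section~\ref{sec:proofs}, and the auxiliary lemmas in Appendix~\ref{sec:aux}.

\section{The Law of the Posterior Probabilities}\label{sec:results}

\subsection{Definitions}
\begin{assumption}\label{ass:Q}
The matrix $Q$ is invertible and its entries are positive.
\end{assumption}
\begin{assumption}\label{ass:f}
For some $\nu>0$, $\;E\big[X_0^\nu+\max_{a,b}\big(f_a(X_0)/f_b(X_0)\big)^\nu\big]<\infty$.
\end{assumption}
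Assumption~\ref{ass:f} is automatic for a finite alphabet. The two assumptions imply that $\Ent(X_0)$, $h$ and $\chi$ are finite.

When $\Xx=\NN$ the emission arrays form an infinite-dimensional set, so we must say what ``almost every'' means. For a finite $S\subseteq\Xx$ with $|S|\ge J$, an \emph{$S$--slice} is the set of all emission arrays that agree with a given one at every letter outside $S$. It is a bounded open subset of an affine space of dimension $J(|S|-1)$, and so carries Lebesgue measure.

\begin{definition}\label{def:ae}
A Borel set of emission arrays is \emph{negligible} if, for some such $S$, it meets every $S$--slice in a Lebesgue null set. A property holds for \emph{almost every} $f$ if it holds outside a countable union of negligible sets.
\end{definition}
For a finite alphabet with $m\ge J$ this is the usual Lebesgue notion. For $\Xx=\NN$ it implies probability one under standard nonparametric priors.

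\begin{examples}
\begin{enumerate}[i.]
\item Let $f_a(x)=W_{a,x}/\sum_{x'}W_{a,x'}$, where the $W_{a,x}$ are independent positive variables with Lebesgue densities, almost surely summable in $x$. Given the weights outside $S$ and the sums $\sum_{x\in S}W_{a,x}$, the array $f$ has a density on one $S$--slice. Negligible sets therefore have probability zero.
\item Let $q$ be any array satisfying Assumption~\ref{ass:f}, for instance $J$ Poisson laws or $J$ negative binomial laws, shifted to $\NN$. Take $W_{a,x}=q_a(x)e^{\eps U_{a,x}}$ with the $U_{a,x}$ independent and uniform on $[-1,1]$. Then $f$ satisfies Assumption~\ref{ass:f} and lies within a factor $e^{2\eps}$ of $q$.
\end{enumerate}
\end{examples}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let $\Xx=\NN$ and $J\ge2$, and let $Q$ satisfy Assumption~\ref{ass:Q}. For almost every $f$ satisfying Assumption~\ref{ass:f}, the following hold.
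\begin{enumerate}[a.]
\item If $h>\chi$, then $\Phi$ has a density on $\Delta$.
\item If $h\le\chi$, then the law of $\Phi$ is singular, and $(X_n)_{n\le0}$ is almost surely equal to a Borel function of $\Phi$.
\end{enumerate}
In both cases $\Ent(X_0\mid\Phi)=\max(h-\chi,0)$.
\end{theorem}
The quantity $\Ent(X_0\mid\Phi)$ is the information about the data that the filter discards at each step. The theorem says that the filter discards only what a count of volumes forces it to, and that it has a density as soon as it discards anything.

For finite alphabets we need a condition on the largest cross-ratio
\[
\rho(Q)=\max_{a,a',b,b'}\frac{Q_{ab}Q_{a'b'}}{Q_{ab'}Q_{a'b}} .
\]
\begin{theorem}\label{thm:finite}
Let $\Xx=\{1,\dots,m\}$ with $m\ge J\ge2$. Let $Q$ satisfy Assumption~\ref{ass:Q} and $\rho(Q)<9$. Then the conclusions of Theorem~\ref{thm:main} hold for Lebesgue almost every $f$.
\end{theorem}

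\begin{theorem}\label{thm:lvalues}
In the setting of Theorem~\ref{thm:main} or of Theorem~\ref{thm:finite}, the following hold for almost every $f$ satisfying Assumption~\ref{ass:f}.
\begin{enumerate}[a.]
\item If $h>\chi$, then $(\ell_0,\ell_1)$ has a density on $\Delta\times\Delta$. In particular, the smoothing probability of any nonempty proper set of states has a density on $[0,1]$.
\item If $h\le\chi$, then the law of $(\ell_0,\ell_1)$ is singular, and $(X_n)_{n\in\ZZ}$ is almost surely equal to a Borel function of $(\ell_0,\ell_1)$.
\end{enumerate}
\end{theorem}

The main step is to show that a singular filter is lossless; entropy identities then locate the threshold. Suppose that two different data sequences give the same value of the filter. If the law is singular, Theorem~\ref{thm:geometric} below implies that the derivatives of these two values with respect to the emission array agree in some direction. The condition $\rho(Q)<9$ excludes this directly.

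For general $Q$ we reveal the rare letters, at a small cost in entropy. Infinitely many of them occur once at some time $n$ and then not again until long after $n$. Differentiating with respect to such a letter essentially isolates the single time $n$. Agreement of the derivatives then forces an algebraic equation to hold at time $n$, with a precision that the regularity of stationary measures rules out.

\section{Singular Laws in Differentiable Families}\label{sec:geometric}

\begin{theorem}\label{thm:geometric}
Let $\Lambda\subset\RR^p$ be bounded and open, let $(\Omega,P)$ be a standard Borel probability space, and let $\eta$ be a Borel map from $\Omega$ to a standard Borel space. Let $F,F_1,\dots,F_p:\Lambda\times\Omega\to\RR^d$ be Borel. Suppose that $\partial F/\partial\lambda_k$ exists and equals $F_k$ at almost every $(\lambda,\omega)$, and that $F_k(\lambda,\cdot)\in L^2(P)$ for all $k$ and $\lambda$. Then, for almost every $\lambda$ such that the law of $F(\lambda,\cdot)$ is singular, the $d\times d$ matrix
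\[
\Sigma_\lambda=\sum_{k=1}^p\Cov\big(F_k(\lambda,\cdot)\mid F(\lambda,\cdot),\eta\big)
\]
is almost surely not invertible.
\end{theorem}
The maps $F(\cdot,\omega)$ may have a dense set of discontinuities. This will allow us to put models with different emission arrays on a single probability space.

We deduce Theorem~\ref{thm:geometric} from the following result, in which $\mathcal H^1$ is one-dimensional Hausdorff measure.
\begin{theorem}[\cite{AM,DR}]\label{thm:AMDR}
Let $M$ be a finite singular Borel measure on $\RR^n$. There is a Borel field of proper linear subspaces $\Vv(y)\subsetneq\RR^n$ with the following property. Let $(\Gamma_t)$ be a measurable family of $1$--rectifiable sets, indexed by a finite measure space, such that $\int\mathcal H^1|_{\Gamma_t}\,dt$ is finite and absolutely continuous with respect to $M$. Then, for almost every $t$, the approximate tangent line to $\Gamma_t$ at $y$ lies in $\Vv(y)$ for $\mathcal H^1$--almost every $y\in\Gamma_t$.
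\end{theorem}
The field $\Vv$ is the decomposability bundle of \cite{AM}, which has the tangency property by definition. By \cite[Theorem~1.1]{AM}, Lipschitz functions are differentiable along $\Vv$ at $M$--almost every point. By the converse of Rademacher's theorem \cite[Theorem~1.14]{DR}, the restriction of $M$ to $\{\Vv=\RR^n\}$ is then absolutely continuous, and hence zero.

\section{Discussion}\label{sec:discussion}

\subsection{Applicability of the Results}
The entropy rate has no closed form, but $\sum_a\pi_a\Ent(f_a)\le h\le\Ent(f_\pi)$. Inserting these bounds in \eqref{eq:hchi} gives explicit criteria in terms of Kullback--Leibler divergences:
\begin{align*}
\sum_a\pi_a\Ent(f_a)>\log\frac1{|\det Q|}+\sum_{a,b}\pi_a\KL(f_a,f_b)\quad&\Longrightarrow\quad h>\chi,\\
\Ent(f_\pi)\le\log\frac1{|\det Q|}+\sum_{a}\KL(f_\pi,f_a)\quad&\Longrightarrow\quad h\le\chi .
\end{align*}
Both phases thus occur for every $Q$ as in Assumption~\ref{ass:Q}. Poisson emissions with means $L+c_a\sqrt L$ have bounded divergences and entropies of order $\frac12\log L$. For large $L$ they satisfy the first inequality, as do their small perturbations in Example~ii. Emissions that are nearly concentrated on a common letter satisfy the second. For a finite alphabet, nearly uniform emissions satisfy the first inequality once $m>1/|\det Q|$.

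\subsection{Limits of the Theorems}
\paragraphi{Exceptional parameters} ``Almost every'' cannot be replaced by ``every''. If $f_1=\dots=f_J$ the filter is constant, although $h$ may exceed $\chi$. The theorems do not establish a density for a prescribed array, such as an exactly Poisson one.

\paragraphi{Finite alphabets} The proof of Theorem~\ref{thm:main} needs arbitrarily rare letters. We do not settle the case of a finite alphabet with $\rho(Q)\ge9$.

\paragraphi{Finer properties} The condition $h>\chi$ is shown to be sharp for the pair $(\ell_0,\ell_1)$. For a single $\ell$--value we only prove that it is sufficient. We do not determine the smoothness of the density or the dimension of the singular law. The decoding maps are only shown to be measurable, and they use the exact values of the posterior probabilities.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs: Singular Laws}
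\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
The set $\Lambda_s$ of $\lambda$ for which $F(\lambda,\cdot)$ has a singular law is Borel. Conditional expectations given $(F,\eta)$ are almost sure limits of conditional expectations given finite partitions, so $\Sigma_\lambda(\omega)$ has a jointly measurable version.

The image of $\Leb|_{\Lambda_s}\otimes P$ under $(\lambda,\omega)\mapsto(\lambda,F(\lambda,\omega))$ is singular on $\RR^{p+d}$, since an absolutely continuous part would give absolutely continuous parts to the laws of $F(\lambda,\cdot)$. It is therefore carried by a Lebesgue null set. The same set carries the image when $P$ is replaced by its conditional law given $\eta$, for almost every value of $\eta$. By Fubini's theorem we may thus assume that $\eta$ is constant. Let $M$ be the image measure and let $\Vv$ be given by Theorem~\ref{thm:AMDR}.

Fix $k\le p$ and $L\in\NN$. Choose a Borel set of full measure in $\Lambda_s\times\Omega$ on which $\partial F/\partial\lambda_k=F_k$, and let $D$ be its subset where $|F_k|\le L$. For fixed $t=(\omega,(\lambda_j)_{j\ne k})$, let $\Gamma_t$ be the set of points $(\lambda,F(\lambda,\omega))$ obtained as $\lambda_k$ varies with $(\lambda,\omega)\in D$. The graph of a function over a set of points of differentiability is a countable union of Lipschitz graphs. Hence $\Gamma_t$ is $1$--rectifiable, with tangent direction $(e_k,F_k)$ almost everywhere. By the area formula, $\mathcal H^1|_{\Gamma_t}$ is the image of $(1+|F_k|^2)^{1/2}d\lambda_k$. It follows that $\int\mathcal H^1|_{\Gamma_t}\,dt\le(1+L)M$. Applying Theorem~\ref{thm:AMDR} and letting $L\to\infty$, we obtain
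\[
(e_k,F_k(\lambda,\omega))\in\Vv(\lambda,F(\lambda,\omega)),\qquad k\le p,
\]
for almost every $(\lambda,\omega)\in\Lambda_s\times\Omega$.

Let $(\beta,\phi)\in\RR^p\times\RR^d$ be a Borel choice of unit normal to $\Vv$. Then $\phi\cdot F_k=-\beta_k$ for every $k$, which in particular forces $\phi\ne0$. For fixed $\lambda$, both $\phi$ and $\beta$ are functions of $F(\lambda,\cdot)$. Hence $\phi\cdot F_k$ has conditional variance zero, and $\Sigma_\lambda\phi=0$.
\end{proof}

\subsection{Proofs: The Filter}
Assumptions~\ref{ass:Q} and~\ref{ass:f} are in force from now on. Constants may depend on $Q$ and $f$, and $\asymp$ denotes equality up to such constants. Logarithms, exponentials and products $\odot$ of vectors are taken coordinatewise. For a $J\times J$ matrix, $\cond(A)=\|A\|\|A^{-1}\|$ in the Euclidean operator norm.

We work in the space of log-odds $\Zz=\RR^J/\RR\one$, with norm $\|y\|=\max_ay_a-\min_ay_a$. Put
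\[
\xi_x=\log f(x)\in\Zz,\qquad g(y)=\log(Qe^y),\qquad A_x=\diag(f(x))\,Q,
\]
and $A_u=A_{u_1}\cdots A_{u_n}$ for a word $u$. The map $g$ is a diffeomorphism of $\Zz$ onto an open set with compact closure $\Kk$. By Birkhoff's contraction theorem \cite{Bi57},
\begin{equation}\label{eq:birkhoff}
\|Dg\|\le\gamma:=\frac{\sqrt{\rho(Q)}-1}{\sqrt{\rho(Q)}+1}<1 .
\end{equation}
The limits $Z_n=\lim_N\log(A_{X_n}\cdots A_{X_N}\one)$ therefore exist in $\Zz$ for every sequence of letters, and
\[
Z_n=\xi_{X_n}+g(Z_{n+1}).
\]
By Bayes' formula, the law of $\theta_n$ given $(X_k)_{k\ge n}$ is proportional to $\pi\odot e^{Z_n}$. So $Z_1$ is, up to a diffeomorphism, the filter of the time-reversed model. Reversal replaces $Q$ by $(\pi_bQ_{ba}/\pi_a)_{a,b}$, and preserves the assumptions, $\rho(Q)$, $h$ and $\chi$. It is thus enough to prove Theorems~\ref{thm:main} and~\ref{thm:finite} with $Z_1$ and $(X_n)_{n\ge1}$ in place of $\Phi$ and $(X_n)_{n\le0}$. Write
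\[
\alpha=\Ent(X_1\mid Z_1).
\]

Let $B_1=I$ and $B_n=Dg(Z_2)\cdots Dg(Z_n)$, so that $\|B_n\|\le\gamma^{n-1}$. When the letters are held fixed, $Z_1$ is a $C^1$ function of any finitely many $\xi_x$, with partial derivatives
\begin{equation}\label{eq:G}
G_x=\sum_{n\ge1:\,X_n=x}B_n .
\end{equation}
Indeed, the derivatives of the finite recursions converge uniformly, by \eqref{eq:birkhoff} and because $D^2g$ is bounded.

We next choose a set $\Xx_*$ of letters to perturb, together with side information $\eta=(\eta_n)_{n\ge1}$.
\begin{itemize}
\item If $\Xx$ is finite, let $\Xx_*=\Xx$ and $\eta_n=0$.
\item If $\Xx=\NN$, fix $x_0\in\NN$ and let $\Xx_*=\{x>x_0\}$. Let $\eta_n=(\theta_n,X_n)$ if $X_n>x_0$, and $\eta_n=0$ otherwise.
\end{itemize}
Put $\Gg_n=\sigma(Z_n,\eta_n,\eta_{n+1},\dots)$. For $S\subseteq\Xx_*$, let $V^S\subseteq\Zz$ be the sum of the ranges of $\Cov(G_xw\mid\Gg_1)$, over $x\in S$ and $w$ in a basis of $\Zz$. Recall that the range of a covariance matrix is spanned by the differences of points in the support of the law. Let $V_1=V^{\Xx_*}$, and let $V_n$ be the same function of the sequence $(\theta_k,X_k)_{k\ge n}$.

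\begin{lemma}\label{lem:V}
\begin{enumerate}[a.]
\item Almost surely $V_1=B_nV_n$ for all $n$.
\item For almost every $f$ such that the law of $Z_1$ is singular, $V_1\ne\Zz$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
a. Let $\Gg'=\sigma(\theta_1,X_1)\vee\Gg_2$, which contains $\Gg_1$. The conditional law of $G_xw$ given $\Gg'$ is almost surely supported within the support of its conditional law given $\Gg_1$. Moreover
\[
G_x=1\{X_1=x\}I+Dg(Z_2)\,G_x^+,
\]
where $G_x^+$ is $G_x$ computed from $(X_n)_{n\ge2}$. The joint law of $(\theta_1,X_1)$ and $(\theta_n,X_n)_{n\ge2}$ has the positive density $Q_{\theta_1\theta_2}/\pi_{\theta_2}$ with respect to the product of its marginals. The conditional laws of $G_x^+w$ given $\Gg'$ and given $\Gg_2$ are therefore equivalent, and have the same support. This proves $Dg(Z_2)V_2\subseteq V_1$. Since $\dim V_1$ and $\dim V_2$ have the same law, equality holds almost surely, and we iterate.

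b. The spaces $V^S$ increase with $S$. It suffices to treat $V^S$ for $S=\Xx$ in the finite case, and for $S=\{x_0+1,\dots,x_1\}$ with $|S|\ge J$ in the infinite case. Fix an $S$--slice $\Lambda$, and write $\lambda$ for its points. Let $(U_n)$ be independent uniform variables on $(0,1)$, independent of $\theta$. Realise all the models of the slice together by setting
\[
X_n(\lambda)=\min\Big\{x:\sum_{x'\le x}f_{\theta_n}(x')\ge U_n\Big\}.
\]
The law of $\omega=(\theta_n,U_n)_{n\ge1}$ does not depend on $\lambda$. Let $F(\lambda,\omega)$ be the resulting value of $Z_1$.

Fix $\lambda$. Only finitely many of the cut points $\sum_{x'\le x}f_a(x')$ move within the slice. By the Borel--Cantelli lemma, for almost every $\omega$ there is $c>0$ such that each $U_n$ is at distance at least $cn^{-2}$ from all of them. If $|\lambda'-\lambda|=t$ is small, the sequences $X(\lambda')$ and $X(\lambda)$ therefore share their first $c't^{-1/2}$ letters. By \eqref{eq:birkhoff}, changing the remaining letters alters $Z_1$ by $O(\gamma^{c't^{-1/2}})=o(t)$. So $F(\cdot,\omega)$ is differentiable at $\lambda$, and its partial derivatives are those obtained with the letters held fixed:
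\[
F_k=\sum_{x\in S}G_x\,\frac{\partial\xi_x}{\partial\lambda_k}.
\]
These are bounded in $\omega$.

In the infinite case, let $\tilde\eta_n=(\theta_n,U_n)$ if $X_n>x_0$ and $\tilde\eta_n=0$ otherwise. In the finite case let $\tilde\eta_n=0$. The event $\{X_n>x_0\}$ is the same throughout the slice, so $\tilde\eta$ does not depend on $\lambda$. For fixed $\lambda$ it determines $\eta$, and it is independent of $X$ given $\eta$. Conditioning a function of $X$ on $(F,\tilde\eta)$ is thus the same as conditioning on $\Gg_1$.

By Lemma~\ref{lem:generic}a, the map $\lambda\mapsto(\xi_x)_{x\in S}$ is a submersion at almost every $\lambda$. At such points the range of $\Sigma_\lambda$ is $V^S$. Theorem~\ref{thm:geometric}, applied with $\tilde\eta$, now shows that
\[
\{f:\text{the law of $Z_1$ is singular and }P(V^S=\Zz)>0\}
\]
meets $\Lambda$ in a null set. This set is Borel, by the measurability remarks in the proof of that theorem, and so it is negligible.
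\end{proof}

\begin{proposition}\label{prop:lossless}
In the setting of Theorem~\ref{thm:main} or of Theorem~\ref{thm:finite}, $\alpha=0$ for almost every $f$ such that the law of $Z_1$ is singular.
\end{proposition}
\begin{proof}
Take $f$ such that the law of $Z_1$ is singular, Lemma~\ref{lem:V}b holds (for every $x_0$, if $\Xx=\NN$), and Lemma~\ref{lem:generic}b--d hold. Let $X'$ be a conditionally independent copy of $X=(X_n)_{n\ge1}$ given $\Gg_1$, and mark with a prime the quantities computed from $X'$. Then $X'$ has the same law as $X$, and almost surely
\begin{equation}\label{eq:tangent}
Z_1'=Z_1,\qquad (G_x-G_x')\Zz\subseteq V_1\ne\Zz\quad\text{for all }x\in\Xx_* .
\end{equation}
We claim that $X_1=X_1'$ almost surely.

\paragraphi{Finite alphabet} Here $\gamma<1/2$, and we argue as in \cite{S98}. Suppose $X_1=x\ne x'=X_1'$. Write $G_x-G'_x=I+E_1$ and $G_{x'}-G_{x'}'=-I+E_2$. By \eqref{eq:G},
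\[
\|E_1\|+\|E_2\|\le\sum_{n\ge2}(\|B_n\|+\|B_n'\|)\le\frac{2\gamma}{1-\gamma}<2 .
\]
So one of the two differences is invertible, contradicting \eqref{eq:tangent}. The claim follows. Since $\Gg_1=\sigma(Z_1)$, this gives $\alpha=0$.

For the rest of the proof $\Xx=\NN$. The sequences $X$ and $X'$ then have the same letters exceeding $x_0$, at the same positions. In particular, if $X_1\ne X_1'$ then both are at most $x_0$.

\paragraphi{Step 1: an isolated letter forces an algebraic equation} Let $z_n$ be the positive unit vector proportional to $e^{Z_n}$, and let
\[
\hat V_n=\{z_n\odot w:\ w\in\RR^J,\ w+\RR\one\in V_n\}.
\]
This is a proper subspace of $\RR^J$ containing $z_n$. For a matrix $A$, the derivative of $y\mapsto\log(Ae^y)$ at $\log z$ is
\[
\partial A(z)=\big(A_{ab}z_b/(Az)_a\big)_{a,b},
\]
which fixes $\one$ and so acts on $\Zz$. Lemma~\ref{lem:V}a therefore says that $\hat V_n=A_{X_n}\hat V_{n+1}$. For $b\le J$ and a row vector $c$, define
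\begin{equation}\label{eq:R}
R_{A,b}(z,c)=\Big(\prod_a(Az)_a\Big)\,\big[(c\odot z)(\partial A(z)-I)\big]_b .
\end{equation}
This is a polynomial, homogeneous of degree $J+1$ in $z$ and linear in $c$. For words $u,v$ let $A(u,v)=A_v^{-1}A_u/\|A_v^{-1}A_u\|$, and set
\[
D_n(u,v)=\max_b\ \sup\big\{|R_{A(u,v),b}(z_{n+1},c)|:\ c\perp\hat V_{n+1},\ |c|=1\big\}.
\]

Fix $K\in\NN$. By Lemma~\ref{lem:rare}, there are almost surely infinitely many $n$ for which some letter $x>x_0$ occurs at time $n+1$ and at no other time up to $Kn$. Consider such an $n$. Then $G_x-B_{n+1}$ and $G_x'-B'_{n+1}$ are both $O(\gamma^{Kn})$.

Let $u$ and $v$ consist of the first $n$ letters of $X$ and $X'$. Write $A=A(u,v)$, $z=z_{n+1}$, $B=B_{n+1}$ and $B'=B'_{n+1}$. As $Z_1=Z_1'$, the vector $Az$ is a positive multiple of $z'_{n+1}$. The chain rule gives $B=B'\,\partial A(z)$, so that on $\Zz$
\[
\partial A(z)-I=B^{-1}(B-B')B'^{-1}B .
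\]
If $c\perp\hat V_{n+1}$ is a unit vector, then $\psi=c\odot z$ is a linear form on $\Zz$ vanishing on $V_{n+1}$. Thus $\psi B^{-1}$ vanishes on $V_1$, and \eqref{eq:tangent} gives $\psi B^{-1}(G_x-G_x')=0$. Consequently
\[
|\psi(\partial A(z)-I)|\le C\|B^{-1}\|\,\|B'^{-1}\|\,\gamma^{Kn}.
\]
We have $\|B^{-1}\|\le C/|\det B|$, and $-n^{-1}\log|\det B_{n+1}|\to\chi$ almost surely by \eqref{eq:chi} and the ergodic theorem. The same is true of $B'$. Also $|(Az)_a|\le1$ for all $a$. Since $K$ was arbitrary, we conclude that almost surely
\begin{equation}\label{eq:small}
\liminf_{n\to\infty}\ n^{-1}\log D_n\big(X_1^n,(X')_1^n\big)=-\infty .
\end{equation}

\paragraphi{Step 2: the equation cannot hold so precisely} Let $\mathrm{wt}(u)=\prod_i(1+u_i)^{-2}$. Call a word $u$ of length $n$ \emph{tame} if $\mathrm{wt}(u)\ge e^{-C_0n}$ and $\cond(A_u)\le e^{C_0n}$. By Assumption~\ref{ass:f} and the ergodic theorem, we can fix $C_0$ so that the initial words of $X$ and of $X'$ are almost surely tame for all large $n$. The weights of the words of length $n$ sum to less than one, so at most $e^{C_0n}$ of them are tame.

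Call $(u,v)$ \emph{admissible} if $u$ and $v$ are tame words of the same length $n$ whose first letters are distinct and at most $x_0$. For such a pair, $\log(A_ue_1)$ and $\log(A_ve_1)$ lie in a fixed compact subset of $\Zz$. By Lemma~\ref{lem:generic}d, the sine $s$ of the angle between $A_ue_1$ and $A_ve_1$ is at least $e^{-Cn}$. Write $A^{\rm off}$ for the off-diagonal part of a matrix $A$, and let $\tilde A=A_v^{-1}A_u$. Then
\[
A_ue_1=\tilde A_{11}A_ve_1+A_v\tilde A^{\rm off}e_1,
\]
whence $s\le\|A_v\|\,\|A_u^{-1}\|\,\|\tilde A^{\rm off}\|$. For $A=A(u,v)$ this yields
\[
\|A^{\rm off}\|\ge se^{-2C_0n},\qquad|\det A|\ge\cond(A)^{-J}\ge e^{-2JC_0n}.
\]
By Lemma~\ref{lem:polynomial}, there is a constant $C_1$ such that $\max_b\|R_{A(u,v),b}\|_\Ii\ge e^{-C_1n}$ for all admissible pairs.

Given $X_1^n$ and $\theta_{n+1}=a$, the pair $(z_{n+1},\hat V_{n+1})$ has the law of $(z_1,\hat V_1)$ given $\theta_1=a$. Lemma~\ref{lem:regular} and a union bound over $v$ give, for any $C_2>C_1$,
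\[
P\big(D_n(X_1^n,v)\le e^{-C_2n}\text{ for some $v$ with $(X_1^n,v)$ admissible}\big)\le Ce^{C_0n}e^{-t(C_2-C_1)n},
\]
where $t>0$ is the exponent in that lemma. For $C_2$ large this is summable. On the event $\{X_1\ne X_1'\}$, the lower limit in \eqref{eq:small} is therefore almost surely at least $-C_2$. So this event is null, as claimed.

\paragraphi{Step 3: removing the side information} We have shown that $X_1$ is a function of $(Z_1,\eta)$. So is $Z_2$, because $g$ is injective. By stationarity and induction, so is every $X_n$. Lemma~\ref{lem:entropy}b then gives
\[
n\alpha=\Ent(X_1^n\mid Z_1)=\lim_{N\to\infty}\Inf(X_1^n;\eta_1^N\mid Z_1).
\]
Let $a_N=\Ent(\eta_1^N\mid Z_1)$, so that $a_N\le N\Ent(\eta_1)$. The pairs $(Z_1,X_1^n)$ and $(Z_{n+1},X_1^n)$ determine each other. By the Markov property, for $N\ge n$,
\[
\Ent(\eta_1^N\mid Z_1,X_1^n)\ge\Ent(\eta_{n+1}^N\mid Z_{n+1},X_1^n,\theta_{n+1})
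=\Ent(\eta_{n+1}^N\mid Z_{n+1},\theta_{n+1})\ge a_{N-n}-\log J .
\]
Thus $\Inf(X_1^n;\eta_1^N\mid Z_1)\le a_N-a_{N-n}+\log J$. Averaging over $N=n,2n,\dots,kn$ and letting $k\to\infty$ gives $n\alpha\le n\Ent(\eta_1)+\log J$. Hence $\alpha\le\Ent(\eta_1)$. Finally $\Ent(\eta_1)\to0$ as $x_0\to\infty$, because $\Ent(\theta_1,X_1)<\infty$. Since $\alpha$ does not depend on $x_0$, it is zero.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}]
Take $f$ for which Proposition~\ref{prop:lossless} and Lemma~\ref{lem:generic}b hold. By Lemma~\ref{lem:entropy}a, the law of $Z_1$ is singular or absolutely continuous. In the first case $\alpha=0$. Then $Z_1$ determines $(X_n)_{n\ge1}$ and $h\le\chi$, by Lemma~\ref{lem:entropy}b and~c. In the second case $h-\chi=\alpha>0$, by Lemma~\ref{lem:entropy}d and Lemma~\ref{lem:generic}b. The two cases therefore correspond exactly to $h\le\chi$ and $h>\chi$, and in both $\alpha=\max(h-\chi,0)$.
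\end{proof}

\subsection{Proofs: The $\ell$--values}
\begin{proof}[Proof of Theorem~\ref{thm:lvalues}]
For almost every $f$, the conclusions of Theorem~\ref{thm:main} hold both for $\Phi$ and $(X_n)_{n\le0}$, and for $Z_1$ and $(X_n)_{n\ge1}$. Since $Q$ is positive, the joint law of these two halves of the data is equivalent to the product of their laws. The same is then true of $(\Phi,Z_1)$. This pair is thus absolutely continuous if $h>\chi$. If $h\le\chi$, it is singular and determines all the data.

By Bayes' formula,
\[
P(\theta_0=a,\theta_1=b\mid(X_n)_{n\in\ZZ})\propto\Phi_a\,Q_{ab}\,e^{(Z_1)_b}.
\]
These laws form a minimal exponential family on $\{1,\dots,J\}^2$, with natural parameter $(\log\Phi,Z_1)\in\Zz^2$. Its mean parameter is the pair of marginals $(\ell_0,\ell_1)$. The map from natural to mean parameters is a diffeomorphism onto an open set, which proves the theorem.
\end{proof}

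\appendix
\section{Auxiliary Results for Section~\ref{sec:results}}\label{sec:aux}

\subsection{Entropy and Volume}
Let $Y_n=g(Z_n)\in\Kk$ and $T_x(y)=g(\xi_x+y)$. With $T_u=T_{u_1}\circ\dots\circ T_{u_n}$ we have $Y_1=T_{X_1^n}(Y_{n+1})$. Write $p(u)=P(X_1^n=u)$. Positivity of $Q$ gives $p(uv)\asymp p(u)p(v)$.

The map $T_u$ is $y\mapsto\log(M_ue^y)$, where $M_u=QA_uQ^{-1}$ is a positive matrix with $(M_u\one)_a\asymp p(u)$. Its Jacobian determinant is $\det M_u\prod_a\big(e^{y_a}/(M_ue^y)_a\big)$. Uniformly in $u$ and in $y\in\Kk$, therefore,
\begin{equation}\label{eq:jac}
|\det DT_u(y)|\asymp \mathrm{vol}(u):=|\det A_u|\,p(u)^{-J}.
\end{equation}
Take logarithms and expectations at $u=X_1^n$ and $y=Y_{n+1}$, divide by $n$, and let $n\to\infty$. The chain rule and stationarity give
\begin{equation}\label{eq:chi}
-E\log|\det Dg(Z_1)|=-E\log|\det DT_{X_1}(Y_2)|=\chi .
\end{equation}
Below, $r(A)$ denotes the spectral radius of $A$.

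\begin{lemma}\label{lem:entropy}
For all $Q$ and $f$ satisfying Assumptions~\ref{ass:Q} and~\ref{ass:f}, the following hold.
\begin{enumerate}[a.]
\item The law of $Z_1$ is either singular or absolutely continuous.
\item $\Ent(X_1^n\mid Z_1)=n\alpha$ for every $n$.
\item $\alpha\ge h-\chi$.
\item If the law of $Z_1$ is absolutely continuous, then $\alpha=h-\chi$. If in addition $\alpha=0$, then $r(A_x)^{J+1}=|\det A_x|$ for every letter $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
a. Suppose that $P(Z_1\in N)>0$ for a Borel null set $N$. Enlarge $N$ to be stable under images and preimages by the countably many maps $y\mapsto\xi_x+g(y)$. It remains null. The event $\{Z_1\in N\}$ is now shift invariant, so it has probability one.

b. The law of $X_1^{k-1}$ given $(X_j)_{j\ge k}$ is a function of the posterior law of $\theta_k$, that is, of $Z_k$. So $X_1^{k-1}$ and $(X_j)_{j\ge k}$ are independent given $Z_k$. Hence
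\[
\Ent(X_k\mid Z_1,X_1^{k-1})=\Ent(X_k\mid Z_k,X_1^{k-1})=\alpha,
\]
and we sum over $k\le n$. The same independence shows that $\Ent(X_1\mid Y_2)=\Ent(X_1\mid X_2,X_3,\dots)=h$.

c. Fix $n$. Let $[y]$ denote the cube containing $y$ in a dyadic grid of mesh $\delta$ on $\Zz$. Let $N_\delta(u,y)$ be the number of cubes meeting $\{y'\in\Kk:[T_uy']=[T_uy]\}$. The inverse of the projective map $T_u|_\Kk$ is Lipschitz with constant at most $C\cond(A_u)^2$. Thus $\log N_\delta(X_1^n,Y_{n+1})$ is dominated by an integrable variable, uniformly in $\delta$.

As $\delta\to0$, the set being covered lies within $o(\delta)$ of a translate of $DT_u(y)^{-1}[T_uy]$. This convex set contains a ball of radius $c\delta$, because $\|DT_u\|\le1$. The number of cubes is therefore controlled by its volume:
\[
\limsup_{\delta\to0}N_\delta(u,y)\le C/|\det DT_u(y)|,
\]
with $C$ depending only on $J$. By Fatou's lemma and \eqref{eq:chi},
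\[
\limsup_{\delta\to0}\Ent([Y_{n+1}]\mid[Y_1],X_1^n)\le n\chi+C .
\]
Since $\Ent([Y_1])=\Ent([Y_{n+1}])<\infty$, we also have
\[
\Inf(X_1^n;[Y_1])\le\Inf(X_1^n;[Y_{n+1}])+\Ent([Y_{n+1}]\mid[Y_1],X_1^n).
\]
The first term on the right is at most $\log J$, by the Markov property. Letting $\delta\to0$ gives $\Ent(X_1^n)-n\alpha=\Inf(X_1^n;Y_1)\le n\chi+C+\log J$. Divide by $n$ and let $n\to\infty$.

d. Let $q$ be the density of $Y_1$, and let $p(x\mid y)=P(X_1=x\mid Y_2=y)$. By a change of variables, the conditional probability given $Y_1$ of the observed letter $X_1$ equals
\[
\frac{p(X_1\mid Y_2)\,q(Y_2)}{|\det DT_{X_1}(Y_2)|\,q(Y_1)}
\]
almost surely. Taking logarithms, we see that $\log q(Y_1)-\log q(Y_2)$ is integrable with mean $\alpha-h+\chi$. Its ergodic averages telescope, so they tend to zero in probability. Hence $\alpha=h-\chi$.

Suppose also that $\alpha=0$. Then $X=\iota(Y_1)$ almost surely for a Borel map $\iota$. Let $O=\{q>0\}\cap\Kk$, and let $\tilde p$ be the image of $\Leb|_O$ under $\iota$. This is a finite measure equivalent to the law of $X$. Given $X_1^n=u$, the law of $Y_{n+1}$ is equivalent to $\Leb|_O$. So the set of $y\in O$ for which $\iota(y)$ begins with $u$ equals $T_uO$ up to a null set. By \eqref{eq:jac}, the $\tilde p$--mass of the cylinder of $u$ satisfies $\tilde p(u)\asymp\mathrm{vol}(u)$.

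The ratio $L(u)=\tilde p(u)/p(u)$ thus satisfies $L(uv)\asymp L(u)L(v)$. By martingale convergence, $L(X_1^n)$ has a finite positive limit almost surely. Every word $v$ occurs infinitely often in $X$, and it follows that $L(v)\asymp1$ uniformly in $v$. Take for $v$ the letter $x$ repeated $k$ times. Then $|\det A_x|^k\asymp p(v)^{J+1}$, while $p(v)^{1/k}\to r(A_x)$ by the Perron--Frobenius theorem.
\end{proof}

\subsection{Properties of Almost Every Emission Array}
Recall that $\mathrm{wt}(u)=\prod_i(1+u_i)^{-2}$. These weights are summable over all finite words.

\begin{lemma}\label{lem:generic}
Let $Q$ satisfy Assumption~\ref{ass:Q}, and let $|\Xx|\ge J$.
\begin{enumerate}[a.]
\item At almost every point of any $S$--slice, $f\mapsto(\xi_x)_{x\in S}\in\Zz^S$ is a submersion.
\end{enumerate}
Moreover, almost every $f$ has the following properties.
\begin{enumerate}[a.,start=2]
\item $r(A_1)^{J+1}\ne|\det A_1|$.
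\item The Zariski closure of the semigroup generated by the matrices $A_x/|\det A_x|^{1/J}$ contains $\SL_J(\RR)$.
\item For any letters $x\ne x'$ there is $K<\infty$ such that, for all words $u,v$ with $u_1=x$ and $v_1=x'$,
\[
\|\log(A_ue_1)-\log(A_ve_1)\|\ge\big(\mathrm{wt}(u)\,\mathrm{wt}(v)\big)^K .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
a. Since $|S|\ge J$, the vectors $f(x)$, $x\in S$, span $\RR^J$ outside a proper algebraic subset of the slice. At a point where they do, and for any $w_x\in\RR^J$, we can choose scalars $c_x$ with $\sum_{x\in S}(w_x+c_x\one)\odot f(x)=0$. The direction $\dot f(x)=(w_x+c_x\one)\odot f(x)$ is then tangent to the slice, and gives $\dot\xi_x=w_x$ in $\Zz$.

In particular, null sets of $\Zz^S$ have null preimages in the slice. For c and d it is thus enough to show that the property holds for almost every value of a single $\xi_x$, the others being fixed.

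b. The two sides are nonzero and homogeneous in $f(1)$, of degrees $J+1$ and $J$. They agree only for a null set of vectors $f(1)\in(0,\infty)^J$.

c. For almost every $\xi_1$, no nonzero $k\in\ZZ^J$ with $\sum_ak_a=0$ satisfies $k\cdot(\xi_1-\xi_2)=0$. The Zariski closure of a semigroup of invertible matrices is a group. It contains the normalisation of the diagonal matrix $A_1A_2^{-1}$, whose powers are then Zariski dense in the diagonal torus of $\SL_J$. Its Lie algebra $\mathfrak g$ is therefore spanned by the traceless diagonal matrices and some of the matrix units $E_{ab}$, $a\ne b$. Every $\mathfrak g$--invariant subspace of $\RR^J$ is a coordinate subspace.

Suppose that some $E_{ab}$ is not in $\mathfrak g$. Then $e_b$ and the $e_{a'}$ with $E_{a'b}\in\mathfrak g$ span a proper invariant subspace. The matrix $A_1$ normalises $\mathfrak g$, so it maps this subspace to a proper coordinate subspace. That is impossible, since $A_1e_b$ is positive. Hence $\mathfrak g=\mathfrak{sl}_J$.

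d. For small $\eps>0$, the map $g$ extends holomorphically to the tube $\{\|\operatorname{Im}y\|\le\eps\}$, with bounded range and bounded second derivatives. By \eqref{eq:birkhoff}, after decreasing $\eps$ we have $\|\operatorname{Im}g(y)\|\le\frac{1+\gamma}2\|\operatorname{Im}y\|$ on the tube. Replace $\xi_x$ by $\xi_x+te_1$, with $t$ in the strip $|\operatorname{Im}t|<(1-\gamma)\eps/2$. The recursion that computes $\log(A_ue_1)$ then stays in the tube for every word $u$.

Let $\varphi_{u,v}(t)$ be the first coordinate minus the second coordinate of $\log(A_ue_1)-\log(A_ve_1)$. For $u_1=x$ and $v_1=x'$, the function $\varphi_{u,v}(t)-t$ is holomorphic and bounded on the strip, uniformly in $u,v$. The $\varphi_{u,v}$ thus form a normal family, no limit of which vanishes identically.

Fix a compact real interval. By compactness there are $k_0\ge1$ and $c>0$ such that $\max_{0\le k\le k_0}|\varphi_{u,v}^{(k)}|\ge c$ on the interval, for all $u,v$. The interval can be split into boundedly many pieces, on each of which one of these derivatives has modulus at least $c/2$. The elementary sublevel set estimate then shows that $\{|\varphi_{u,v}|\le\delta\}$ has length at most $C\delta^{1/k_0}$ within the interval.

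Take $\delta=(\mathrm{wt}(u)\mathrm{wt}(v))^{k_0}$ and apply the Borel--Cantelli lemma. For almost every $t$ in the interval, the claimed inequality holds with $K=k_0$ for all but finitely many pairs, and no $\varphi_{u,v}(t)$ is zero. Increasing $K$ absorbs the remaining pairs.
\end{proof}

\subsection{Algebraic Equations and Rare Letters}
Let $\Ii=\{(z,c)\in\RR^J\times\RR^J:|z|=|c|=1,\ c\cdot z=0\}$. For a polynomial $R$ put $\|R\|_\Ii=\sup_\Ii|R|$.

\begin{lemma}\label{lem:polynomial}
There are $c_0,L>0$, depending only on $J$, such that the polynomials \eqref{eq:R} satisfy
\[
\max_b\|R_{A,b}\|_\Ii\ge c_0\big(|\det A|\,\|A^{\rm off}\|\big)^L\qquad\text{whenever }\|A\|=1 .
\]
\end{lemma}
\begin{proof}
We use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|F|\ge c_0|G|^L$ for some $c_0,L>0$. It suffices to show that an invertible $A$ for which all the $R_{A,b}$ vanish on $\Ii$ is diagonal.

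Take a ball of positive vectors $z$ on which no $(Az)_a$ vanishes. As $c$ ranges over $z^\perp$, the vector $c\odot z$ ranges over all vectors with zero sum. So $(e_a-e_{a'})^\top(\partial A(z)-I)=0$ for $a\ne a'$. The left side is the gradient, with respect to $\log z$, of
\[
\log\Big|\frac{(Az)_a\,z_{a'}}{(Az)_{a'}\,z_a}\Big| .
\]
Hence the polynomials $(Az)_az_{a'}$ and $(Az)_{a'}z_a$ are proportional. It follows that $z_a$ divides $(Az)_a$ for every $a$, so $A$ is diagonal.
\end{proof}

The next lemma rests on Guivarc'h's regularity theorem \cite{G90}, in the form of \cite[Theorem~14.1]{BQ16}. Let $\mu$ be a probability measure on $\mathrm{GL}(W)$, for a finite-dimensional real vector space $W$, with $\int\max(\|A\|,\|A^{-1}\|)^s\,d\mu<\infty$ for some $s>0$. Suppose that its support generates a strongly irreducible and proximal semigroup. Then there is a unique $\mu$--stationary law on the projective space of $W$. Under this law,
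\begin{equation}\label{eq:guivarch}
P\big(|l(w)|\le\delta\,|l|\,|w|\big)\le C\delta^t
\end{equation}
for all $\delta>0$ and all nonzero linear forms $l$, with constants $C,t>0$ depending only on $\mu$.

\begin{lemma}\label{lem:regular}
Grant Assumptions~\ref{ass:Q} and~\ref{ass:f} and the conclusion of Lemma~\ref{lem:generic}c. Let $\hat V_1\ni z_1$ be a proper subspace of $\RR^J$ that is a measurable function of $(\theta_n,X_n)_{n\ge1}$. Suppose that $\hat V_1=A_{X_1}\hat V_2$ almost surely, where $\hat V_2$ is its shift. Then there are $C,t>0$ such that
\[
P\Big(\sup_{c\perp\hat V_1,\,|c|=1}|R(z_1,c)|\le\delta\|R\|_\Ii\ \Big|\ \theta_1=a\Big)\le C\delta^t
\]
for all states $a$, all $\delta>0$, and all polynomials $R$ that are homogeneous of degree $J+1$ in $z$, linear in $c$, and not identically zero on $\Ii$.
\end{lemma}
\begin{proof}
Condition first on $\theta_1=1$, and let $\tau=\min\{n\ge1:\theta_{n+1}=1\}$. Let $\mu$ be the law of $A_{X_1}\cdots A_{X_\tau}$, normalised to have determinant $\pm1$. The time $\tau$ has a geometric tail, and the letters are independent given $\theta$. By Assumption~\ref{ass:f}, $\max_aE[\cond(A_{X_1})^s\mid\theta_1=a]\to1$ as $s\downarrow0$. Hence $\mu$ satisfies the moment condition above. Its support contains every normalised $A_x$, since $\tau=1$ with positive probability.

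By the strong Markov property, the law of $(\RR z_1,\hat V_1)$ is $\mu$--stationary. Let a matrix $A$ act on $c$ through $(A^{-1})^\top$, and consider the compact space of triples $(\RR z,\hat V,\RR c)$ with $z\in\hat V$ and $c\perp\hat V$. The laws on this space that project to the law of $(\RR z_1,\hat V_1)$ form a nonempty compact convex set, stable under convolution by $\mu$. A limit of Ces\`aro averages gives a stationary one. The probability in the statement is at most the probability, under this law, that $|R(z,c)|\le\delta\|R\|_\Ii$.

Let $W$ be the span of the tensors $z^{\otimes(J+1)}\otimes c$ with $(z,c)\in\Ii$. It is spanned by the $\SL_J(\RR)$--orbit of a highest weight vector, so it is an irreducible representation. Diagonal matrices with distinct positive entries act proximally on it. By Lemma~\ref{lem:generic}c, the semigroup generated by the support of $\mu$ acts strongly irreducibly on $W$. It acts proximally by the theorem of Goldsheid and Margulis \cite{GM}, according to which a strongly irreducible real semigroup is proximal if its Zariski closure is. Finally $R(z,c)=l(z^{\otimes(J+1)}\otimes c)$ on $\Ii$, for a linear form $l$ on $W$ with $|l|\asymp\|R\|_\Ii$. So \eqref{eq:guivarch} proves the claim for $a=1$.

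For general $a$, the event $\{X_1=1,\theta_2=a\}$ has positive probability given $\theta_1=1$. On this event $(\RR z_1,\hat V_1)$ is the image under $A_1$ of $(\RR z_2,\hat V_2)$, and the latter has the law we wish to bound. Apply the case already proved to the polynomial $R(A_1^{-1}z,A_1^\top c)$.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $\Xx=\NN$, and let $n_1(x)<n_2(x)$ be the first two times $n\ge1$ at which $X_n=x$. Almost surely, $n_1(x)\to\infty$ and $\limsup n_2(x)/n_1(x)=\infty$ as $x\to\infty$.
\end{lemma}
\begin{proof}
The times $n_1(x)$ are distinct, so they tend to infinity. The upper limit is therefore shift invariant, and hence almost surely constant. Since $Q$ is positive, $P(X_n=x\mid X_1^{n-1})$ lies between $cf_\pi(x)$ and $Cf_\pi(x)$. Let $N=\lfloor1/f_\pi(x)\rfloor$ and $K\in\NN$. For large $x$,
\[
P\big(n_1(x)\le N,\ n_2(x)>KN\big)\ge N\,cf_\pi(x)\,\big(1-Cf_\pi(x)\big)^{KN},
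\]
which is bounded away from zero as $x\to\infty$. So the upper limit is at least $K$ with positive probability, and thus almost surely.
\end{proof}

\end{document}
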